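# SHARP BOUNDS ON THE SUPERNORMALITY OF RESIDUALS: NORMAL SCALE MIXTURES AND RÉNYI ENTROPIES OF INTEGER ORDER

Claude

*Autonomous unpublished manuscript*

Residuals of a linear model look more normal than the errors. We determine how strong this effect can be, over all designs with $n$ observations and $p$ parameters. The errors are i.i.d. with a bounded density that is a scale mixture of normals. The effect is measured by the Rényi entropy of the residual vector, of order $2,3,\dots$ or $\infty$. We prove an explicit upper bound that holds for every $n$, $p$ and design. A Gaussian random design attains it up to $O_P(\log n)$ if $p/n$ stays away from 0 and 1; for the orders 2 and $\infty$ it does so for every $p$. If the mixing variances are suitably bounded, random designs also minimize the Rényi divergences from normality of order $2,3,\dots$, up to $o_P(n)$. As a by-product we find the minimal volume of central sections of the $\ell_q^n$ ball, $0<q\le2$, in every dimension, up to a factor $O(n^{3/2})$. The sharp bound for Shannon entropy remains open.

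*Key words and phrases.* Residuals, supernormality, linear models, increasing dimension, Rényi entropy, total positivity.

**1. Introduction.** An assumption on the errors of a regression is checked through the residuals, but the fit that produces them has already used the assumption. Mammen (1996) made this circularity precise. He showed that the empirical distribution of maximum likelihood residuals moves toward the assumed error model, by an amount of order $p/n$. For least squares the effect is known as supernormality. His result is an expansion for roughly balanced designs with $p=o(n^{3/5})$. It raises two questions. How much nonnormality can a fit with $p$ parameters hide when $p/n$ is not small? Which designs hide the most?

We answer these questions for errors with a bounded density that is a scale mixture of normals, using Rényi entropies of order $2,3,\dots,\infty$. We consider the joint law of all residuals, and we assume nothing about the design except full rank. The largest possible entropy is given, up to a logarithmic term, by a minimum over one real variable. Random designs attain this value. (For orders other than 2 and $\infty$, attainment is proved for $p/n$ bounded away from 0 and 1.)

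Earlier work on residuals with increasing dimension describes particular classes of designs. Portnoy (1986) and Chen and Lockhart (2001) treat small $p/n$. El Karoui, Bean, Bickel, Lim and Yu (2013) treat random designs with $p$ proportional to $n$. Lei, Bickel and El Karoui (2018) study fixed designs in that regime and show that ANOVA layouts behave differently. Dudeja, Sen and Lu (2023) and Gorini, Jones, Kunisky and Pesenti (2026) prove that suitable delocalized matrices behave like random ones. Our statement is of another kind: the value for a random design is a bound for *every* design.

The closest results concern entropy and convex geometry. Zamir and Feder (1993) proved that an orthogonal projection of i.i.d. variables cannot decrease Shannon entropy per dimension. Much less is known in the opposite direction, which is the one needed here. For scale mixtures and one residual degree of freedom, Eskenazis, Nayar and Tkocz (2018) showed that equal weights maximize the entropies of all orders $\ge1$. For order $\infty$ and densities proportional to $\exp(-|x|^q)$, our problem is that of the minimal $p$-dimensional section of the $\ell_q^n$ ball. It was solved for $p=n-1$ by Meyer and Pajor (1988) and Koldobsky (1998), and for $p=2$, $q=1$ by Nazarov; see Chasapis, Nayar and Tkocz (2022). The survey of Nayar and Tkocz (2023) lists the general case as open, and we know of no earlier determination of the exponential rate for $p$ proportional to $n$. An extremal phenomenon of similar shape, for low moments of random submatrices of frames, was found by Haikin, Zamir and Gavish (2018).

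The main results are stated in Section 2 and discussed in Section 3. Section 4 proves the entropy bound. Section 5 states two general Gaussian inequalities and applies them to misspecified likelihoods. The remaining proofs follow in Sections 6 and 7.

**2. Entropy of the residual vector.** We observe

$$Y=X\theta+\varepsilon, \tag{2.1}$$

where $X$ is an $n\times p$ matrix and $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. with density $f$. The only condition on the design is the following.

(A1) $X$ has rank $p$, with $1\le p\le n-1$.

Put $k=n-p$ and $\kappa=p/n$. Let $H$ be the hat matrix and $Q=I-H$. Choose a $k\times n$ matrix $A$ with orthonormal rows and $A^TA=Q$. We study

$$R=AY=A\varepsilon .$$

This is the least squares residual vector $\hat\varepsilon=QY$ in orthonormal coordinates. Nothing below depends on the choice of $A$. Throughout, $Z$ is standard normal and independent of everything else.

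(A2) $\varepsilon_1$ has the law of $\sqrt V Z$, where $V>0$ and $EV^{-1/2}<\infty$.

The moment condition says that $f$ is bounded. No finite variance is required. The Student, Cauchy, Laplace, logistic and symmetric stable laws satisfy (A2), as do scale-contaminated normals; see Andrews and Mallows (1974) for such representations.

For a random vector with density $g$, the Rényi entropies are $h_\alpha=(1-\alpha)^{-1}\log\int g^\alpha$ and $h_\infty=-\log\sup g$.

(A3) $\alpha\in\{2,3,\dots\}\cup\{\infty\}$.

Set $r=\alpha-1$ for finite $\alpha$, and $r=1$ for $\alpha=\infty$. With $b(\kappa)=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)$, define

$$\Lambda_\alpha(\kappa)=\min_{t>0}\big\{h_\alpha(\varepsilon_1+\sqrt tZ)-\kappa\,h_\alpha(\sqrt tZ)\big\}-\tfrac12b(\kappa). \tag{2.2}$$

**THEOREM 1.** *Assume* (A1)–(A3). *Then*

$$(n-p)\,h_\alpha(\varepsilon_1)\ \le\ h_\alpha(R)\ \le\ n\,\Lambda_\alpha(p/n). \tag{2.3}$$

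For normal errors both inequalities are equalities. The left one expresses supernormality. It follows by a standard argument, and it is attained when $H$ is diagonal. The right one is our main result. The next theorem shows that it is sharp and gives a necessary condition for attaining it. For a random design, entropies are computed conditionally on $X$.

**THEOREM 2.** *Assume* (A1)–(A3).

(i) *Let $X$ have i.i.d. standard normal entries. If $\alpha\notin\{2,\infty\}$, suppose that $\kappa_0\le p/n\le1-\kappa_0$ for a fixed $\kappa_0>0$. Then*

$$0\le n\Lambda_\alpha(p/n)-h_\alpha(R)=O_P(\log n).$$

*For $\alpha\in\{2,\infty\}$ there is a constant $K$, depending only on $f$, such that for all $n$ and $p$*

$$E\exp\{n\Lambda_\alpha(p/n)-h_\alpha(R)\}\le Kn^{3/2}. \tag{2.4}$$

(ii) *Suppose that $f$ is not normal and $p/n\to\kappa_*\in(0,1)$. There is a $c>0$ such that, for every sequence of designs,*

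$$h_\alpha(R)\le n\{\Lambda_\alpha(\kappa_*)-c\,\delta_n^3+o(1)\},\qquad \delta_n=\frac1n\sum_{i,j}(H-\kappa_*I)_{ij}^4 .$$

The minimum in (2.2) is concave in $\kappa$, so $\Lambda_\alpha$ is continuous. Hence, in the setting of (ii), designs that come within $o(n)$ of the bound must have $\delta_n\to0$. Most of their leverages are then nearly equal, and most rows of $H$ have no large off-diagonal entry. This excludes one-way layouts with cells of bounded size.

We next measure the distance to normality directly. Fix $\sigma>0$. For a random vector $U$ in $\mathbb R^d$ with density $g$, let

$$D_\alpha(U)=\frac1{\alpha-1}\log\int g^\alpha\varphi^{1-\alpha},$$

where $\varphi$ is the density of $N(0,\sigma^2I_d)$. Thus $D_2=\log(1+\chi^2)$. We write $D_1$ for the Kullback–Leibler divergence. Put

$$\varepsilon_{(\kappa)}=\sqrt{1-\kappa}\,\varepsilon_1+\sqrt\kappa\,\sigma Z .$$

**THEOREM 3.** *Assume* (A1)–(A3) *with $\alpha<\infty$.*

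(i) *For every design and every $\sigma>0$,*

$$D_\alpha(R)\ge n\,D_\alpha(\varepsilon_{(\kappa)}). \tag{2.5}$$

(ii) *Suppose that $V\le v$ almost surely, for a constant $v<\alpha\sigma^2/(\alpha-1)$. If $X$ has i.i.d. standard normal entries, then $D_\alpha(R)$ exceeds its infimum over all designs of rank $p$ by $o_P(n)$, uniformly in $p$.*

The residuals of any regression equivariant estimator are in one-to-one correspondence with $R$. Therefore $D_\alpha(R)$ is also the divergence between the laws of such residuals under $f$ and under $N(0,\sigma^2)$ errors. In particular, Theorem 3 covers the residuals of equivariant $M$-estimators.

**3. Discussion of the bounds.** Consider Laplace errors, $f(x)=e^{-|x|}/2$, with $\alpha=\infty$ and $p=n/2$. We express the entropy per degree of freedom as the variance of the normal law having that entropy. For the errors this number is $2/\pi\approx0.64$, whereas their variance is 2. For the residuals of a layout in pairs it is $4/\pi\approx1.27$. The upper bound in (2.3) is about $1.35$, and random designs approach it. For errors with infinite variance the bound is still finite.

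Assumption (A2) cannot be replaced by symmetry. Take errors uniform on $[-\frac12,\frac12]$, $n=2$ and $X=(1,0)^T$. Then $h_\infty(R)=0$, but $t=0.16$ in (2.2) gives $2\Lambda_\infty(\frac12)<-0.2$.

We now relate (2.5) to the empirical distribution function $\hat F_n$ of the least squares residuals. Let $\sigma^2=EV<\infty$. For Gaussian designs with $p/n\to\kappa$, the law of a residual tends to that of $\sqrt{1-\kappa}\,\varepsilon_{(\kappa)}$; see El Karoui et al. (2013). For smooth $f$, the distribution function of this limit is

$$F(x)+\kappa\{xf(x)+\tfrac12\sigma^2f'(x)\}+o(\kappa),$$

and the middle term is the bias found by Mammen (1996). So (2.5) says that, in every design, the residuals are jointly as far from normality as $n$ independent draws from this limit law. This holds although they have only $n-p$ degrees of freedom.

For the Kullback–Leibler divergence, a combination of known results gives the following. Here $J$ is a uniform random index, so that $\hat\varepsilon_J$ has distribution function $E\hat F_n$.

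**PROPOSITION 1.** *Assume* (A1), (A2) *and $\sigma^2=EV<\infty$. Then*

$$D_1\big(\hat\varepsilon_J/\sqrt{1-\kappa}\big)\ge D_1(\varepsilon_{(\kappa)}),\qquad D_1(R)\ge(n-p)D_1(\varepsilon_{(\kappa)}).$$

PROOF. We use an argument of Eskenazis, Nayar and Tkocz (2018). Let $S$ dominate $S_0$ in convex order, and let $f_0$ be the density of $\sqrt{S_0}Z$. The function $x\mapsto-\log f_0(\sqrt x)$ is concave. Hence the Shannon entropy of $\sqrt SZ$ is at most $-E\log f_0(\sqrt SZ)\le-E\log f_0(\sqrt{S_0}Z)$. The variances agree, so $D_1(\sqrt SZ)\ge D_1(\sqrt{S_0}Z)$.

For the first claim take $S=\sum_jQ_{Jj}^2V_j/(1-\kappa)$, where $V_j$ is the mixing variance of $\varepsilon_j$. Then $E(S\mid V_J)=\sigma^2+\bar q(V_J-\sigma^2)$ with $\bar q=\sum_iQ_{ii}^2/k\ge1-\kappa$. Thus $S$ dominates $(1-\kappa)V+\kappa\sigma^2$.

For the second claim put $d(x)=D_1(\varepsilon_{(1-x)})$. The same argument gives $D_1(\hat\varepsilon_i/\sqrt{Q_{ii}})\ge d(Q_{ii})$. If unit vectors $a_i$ and weights $c_i\ge0$ satisfy $\sum c_ia_ia_i^T=I_k$, then $D_1(R)\ge\sum c_iD_1(a_i^TR)$ [Carlen and Cordero-Erausquin (2009)]. Applied to the columns of $A$, this gives $D_1(R)\ge\sum_iQ_{ii}d(Q_{ii})$. By Costa (1985), the entropy power of $\varepsilon_1+\sqrt tZ$ is concave in $t$. It follows that $d$ is convex. Since $d\ge d(0)=0$, the function $xd(x)$ is convex too, and Jensen's inequality finishes the proof. □

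We have not been able to replace $n-p$ by $n$ here, or to prove the upper bound in (2.3) for Shannon entropy. Our method needs an integer number of independent copies of the errors.

Finally, let $B_q^n=\{x:\sum|x_i|^q\le1\}$ with $0<q\le2$.

**COROLLARY 1.** *Every linear subspace $\mathcal S\subset\mathbb R^n$ of dimension $1\le p\le n-1$ satisfies*

$$\operatorname{vol}_p(B_q^n\cap\mathcal S)\ge\frac{e^{nb(p/n)/2}}{\Gamma(1+p/q)}\,\max_{t>0}\,(2\pi t)^{p/2}\big(Ee^{-|\sqrt tZ|^q}\big)^n .$$

*The mean of the left side over a uniformly distributed $\mathcal S$ is at most $K_qn^{3/2}$ times the right side.*

PROOF. The density proportional to $e^{-|x|^q}$ satisfies (A2). If $\mathcal S$ is the column space of $X$, then $e^{-h_\infty(R)}=\int_{\mathcal S}\prod f(x_i)\,dx$. Moreover, $\int_{\mathcal S}\exp(-\sum|x_i|^q)\,dx=\Gamma(1+p/q)\operatorname{vol}_p(B_q^n\cap\mathcal S)$. Apply (2.3) and (2.4). □

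**4. Proof of Theorem 1.** We write the entropy as a negative moment of a random determinant, change the measure and apply Jensen's inequality. This leaves the expectation of $\log|\det|$ of an indefinite random matrix. That function is not concave, but it is concave in semidefinite directions. We therefore show that the random matrix can be reached from its mean by a martingale that moves only in such directions. The construction resembles the laminates of the calculus of variations [Müller (1999)].

We write $\preceq$ for the semidefinite order. A continuous function on a convex set of symmetric matrices is called *order concave* if it is concave on every segment $[G,G']$ with $G\preceq G'$. For $S$ symmetric and nonsingular and $N\succeq0$,

$$\frac{d^2}{ds^2}\log|\det(S+sN)|\Big|_{s=0}=-\operatorname{tr}\big[(N^{1/2}S^{-1}N^{1/2})^2\big]\le0. \tag{4.1}$$

So $\log|\det|$ is order concave on any convex set of nonsingular symmetric matrices.

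A function $\phi\ge0$ is MTP$_2$ if $\phi(x\vee y)\phi(x\wedge y)\ge\phi(x)\phi(y)$. We use two facts from Karlin and Rinott (1980), both valid relative to any product measure.

(P1) Integrating out some coordinates preserves the MTP$_2$ property.

(P2) Under an MTP$_2$ probability density, bounded increasing functions have nonnegative covariance.

Let $u_1,\dots,u_m\in\mathbb R^d$, and let $w_1,\dots,w_m\ge0$ be independent. For $C\succ0$ put

$$M=\sum_{a=1}^mw_au_au_a^T,\qquad \zeta(C)=E\det(C+M)^{-1/2}. \tag{4.2}$$

Let $\nu$ have density $\det(C+M)^{-1/2}/\zeta(C)$ with respect to the law of $w$. Set $G=(C+M)^{-1}$ and $\bar G=E_\nu G$. Both lie in $\mathcal K=\{S:0\preceq S\preceq C^{-1}\}$. Note that $\nabla\log\zeta(C)=-\bar G/2$.

**LEMMA 1.** *Every order concave $L$ on $\mathcal K$ satisfies $E_\nu L(G)\le L(\bar G)$. If $G$ is not almost surely constant, there is a nonzero $N\succeq0$, not depending on $L$, such that $\bar G\pm N\in\mathcal K$ and*

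$$E_\nu L(G)\le\tfrac12L(\bar G+sN)+\tfrac12L(\bar G-sN),\qquad 0\le s\le1. \tag{4.3}$$

PROOF. We have

$$\frac{\partial^2}{\partial w_a\partial w_{a'}}\log\det(C+M)^{-1/2}=\tfrac12(u_a^TGu_{a'})^2\ge0. \tag{4.4}$$

Hence the density of $\nu$ is MTP$_2$, and so is its restriction to any box. Split a box into the parts $\{w_a\le x\}$ and $\{w_a>x\}$, and suppose both have positive probability. Let $G_-$ and $G_+$ be the conditional means of $G$ on these parts. For every vector $y$, the function $y^TGy$ is decreasing in $w$. By (P2), $G_+\preceq G_-$.

Start with $[0,\infty)^m$ and split one box at a time, in such a way that the partitions generate the Borel sets. Let $G^{(j)}$ be the conditional mean of $G$ given the $j$th partition. By order concavity, $E_\nu L(G^{(j)})$ is nonincreasing in $j$. Also $G^{(0)}=\bar G$ and $G^{(j)}\to G$ almost surely. As $L$ is continuous on a compact set, the first claim follows.

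For (4.3), take the first $j$ for which $G^{(j)}$ is not constant. Then $G^{(j)}=\bar G+\xi N_0$ with $N_0\succeq0$ nonzero. The variable $\xi$ takes values in $\{-x_-,0,x_+\}$, and $x_+P(\xi=x_+)=x_-P(\xi=-x_-)=\mu>0$. Let $\ell(s)$ be $L(\bar G+sN_0)$ minus a supporting line at 0. Then $\ell$ is concave and $\ell\le\ell(0)=0$. For $0\le s\le\mu$,

$$\tfrac12\ell(\pm s)\ge\ell(\pm s)\ge\frac s{x_\pm}\ell(\pm x_\pm)\ge P(\xi=\pm x_\pm)\,\ell(\pm x_\pm).$$

Adding the two inequalities gives (4.3) with $N=\mu N_0$. □

*Step 1. A determinant formula.* For finite $\alpha$ let $m=\alpha$. Let $u_1^T,\dots,u_m^T$ be the rows of an $m\times r$ matrix $U$ whose columns are an orthonormal basis of $(1,\dots,1)^\perp$. For $\alpha=\infty$ let $m=1$ and $u_1=1$. In both cases $\sum u_au_a^T=I_r$.

Suppose that a vector $\Xi\in\mathbb R^d$ is $N(0,\Sigma)$ given a random $\Sigma\succ0$. With independent copies $\Sigma_a$ of $\Sigma$,

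$$\exp\{-r[h_\alpha(\Xi)-d\,h_\alpha(Z)]\}=E\det\Big(\sum_a\Sigma_a\otimes u_au_a^T\Big)^{-1/2}. \tag{4.5}$$

For $\alpha=\infty$ this holds because the density of $\Xi$ is largest at 0; compare Nayar and Tkocz (2020). For finite $\alpha$, take independent $\Xi_a\sim N(0,\Sigma_a)$. The integral of the product of their densities is $\alpha^{-d/2}$ times the density at 0 of the matrix $(\Xi_1,\dots,\Xi_m)U$. That matrix has covariance $\sum_a\Sigma_a\otimes u_au_a^T$. Now average over the $\Sigma_a$, and read off the constant from $\Sigma=I$.

In the rest of this section and in Section 6, the $w_a$ in (4.2) are copies of $V$. Let $M_1,\dots,M_n$ be independent copies of $M$, and let $\mathbf M$ be the block diagonal matrix they form. Write $\mathbf A=A\otimes I_r$, and define $\mathbf H$ and $\mathbf Q$ in the same way. Then (4.5) gives

$$\Theta:=e^{-r[h_\alpha(R)-kh_\alpha(Z)]}=E\det(\mathbf{AMA}^T)^{-1/2},\qquad e^{-r[h_\alpha(\varepsilon_1+\sqrt tZ)-h_\alpha(Z)]}=\zeta(tI).$$

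Put $\Psi(C)=\zeta(C)(\det C)^{\kappa/2}$. By (2.2),

$$\exp\{r[n\Lambda_\alpha(\kappa)-h_\alpha(R)]\}=\frac{\Theta}{e^{nrb(\kappa)/2}\max_t\Psi(tI)^n}. \tag{4.6}$$

By the Cauchy–Binet formula, $\det(C+M)/\det(C+I)$ is a convex combination of products of distinct $w_a$. Convexity of $x^{-1/2}$ therefore yields

$$\Psi(C)\le K_0\Psi_0(C),\qquad\Psi_0(C)=\det(C+I)^{-1/2}(\det C)^{\kappa/2}, \tag{4.7}$$

with $K_0=\max(1,EV^{-1/2})^m$. In particular, the minimum in (2.2) is attained.

*Step 2. The lower bound.* Concavity of the logarithm, applied along an eigenbasis of $\mathbf{AMA}^T$, gives

$$\log\det(\mathbf{AMA}^T)\ge\operatorname{tr}\big[\mathbf A(\log\mathbf M)\mathbf A^T\big]=\sum_iQ_{ii}\log\det M_i .$$

Since $0\le Q_{ii}\le1$, we get $\Theta\le\prod_iE(\det M)^{-Q_{ii}/2}\le[E(\det M)^{-1/2}]^k$. This is the left inequality in (2.3).

*Step 3. The upper bound.* Fix $t>0$ and use the measure $\nu$ for $C=tI$, independently in each block. Put $\mathbf T=t(tI+\mathbf M)^{-1}$. The matrix $(\mathbf T-\mathbf Q)(tI+\mathbf M)=t\mathbf H-\mathbf{QM}$ is block triangular with respect to the ranges of $\mathbf H$ and $\mathbf Q$. Hence

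$$|\det(\mathbf T-\mathbf Q)|\,\det(tI+\mathbf M)=t^{pr}\det(\mathbf{AMA}^T).$$

By Jensen's inequality,

$$\Theta=\Psi(tI)^nE_\nu|\det(\mathbf T-\mathbf Q)|^{-1/2}\ge\Psi(tI)^n\exp\big\{-\tfrac12E_\nu\log|\det(\mathbf T-\mathbf Q)|\big\}. \tag{4.8}$$

Permutations of $w_1,\dots,w_m$ act on $M$ by orthogonal conjugation and leave $\nu$ unchanged. A symmetric matrix $S$ that is invariant under these conjugations is a multiple of $I_r$, because $USU^T$ is then permutation invariant. So $E_\nu\mathbf T=\tau I$ with $0<\tau<1$.

To apply Lemma 1 we regularize. Let $\mathbf J=\mathbf H-\mathbf Q$, so that $\mathbf J^2=I$. For $0\preceq\mathbf S\preceq I$, the symmetric part of $\mathbf J(\mathbf S-\mathbf Q)$ is $\mathbf{HSH}+\mathbf Q(I-\mathbf S)\mathbf Q\succeq0$. The eigenvalues of $\mathbf J(\mathbf S-\mathbf Q)$ thus have nonnegative real parts. It follows that

$$L_\eta(\mathbf S)=\log|\det(\mathbf S-\mathbf Q+\eta\mathbf J)|$$

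is increasing in $\eta\ge0$ and finite for $\eta>0$. By (4.1), $L_\eta$ is order concave for $\eta>0$. Lemma 1, applied to one block after another, gives $E_\nu L_0(\mathbf T)\le E_\nu L_\eta(\mathbf T)\le L_\eta(\tau I)$. Letting $\eta\to0$,

$$E_\nu\log|\det(\mathbf T-\mathbf Q)|\le r\{p\log\tau+k\log(1-\tau)\}\le-nrb(\kappa). \tag{4.9}$$

By (4.8) and (4.9), the right side of (4.6) is at least 1. □

**5. Two inequalities for Gaussian matrices.** The argument above does not depend on the regression structure. In the general setting of (4.2), fix $C\succ0$ and put

$$g(x)=Ee^{-x^TMx/2},\qquad B=\bar G^{-1}-C\succeq0,\qquad c=\zeta(C)(\det\bar G)^{-1/2}. \tag{5.1}$$

Under $N(0,C^{-1})$, the weights $g(x)$ and $ce^{-x^TBx/2}$ produce the same mass and the same second moments. This is the moment matching of expectation propagation [Opper and Winther (2005)], where it serves as an approximation. For these weights it gives a lower bound under every centered Gaussian law.

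**THEOREM 4.** *For centered, jointly Gaussian vectors $W_1,\dots,W_n$ in $\mathbb R^d$,*

$$E\prod_ig(W_i)\ge c^n\,E\prod_ie^{-W_i^TBW_i/2}. \tag{5.2}$$

*Equality holds if the $W_i$ are independent $N(0,C^{-1})$.*

The right side of (5.2) does not change when the matrix with rows $W_i^T$ is multiplied on the left by an orthogonal matrix. This is why random designs are extremal. Call $x\mapsto Ee^{-wx^2/2}$, with $w\ge0$ random, a *mixture kernel*. Let $O$ be a uniformly distributed orthogonal $n\times n$ matrix, independent of everything else.

**THEOREM 5.** *Fix mixture kernels $g_1,\dots,g_m$ and $K<\infty$. Uniformly over centered Gaussian $n\times m$ matrices $W$ whose covariance operator has norm at most $K$,*

$$E\prod_{i,a}g_a(W_{ia})\ge e^{-o(n)}\,E\prod_{i,a}g_a\big((OW)_{ia}\big).$$

We apply this to a wrongly specified error density $f_0$.

**COROLLARY 2.** *Let $f$ and $f_0$ satisfy* (A2), *let $X^TX=I_p$ and fix an integer $j\ge1$. Under errors with density $f$, put*

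$$\mathcal I_1(X)=E\prod_if_0(\hat\varepsilon_i),\qquad \mathcal I_2(X)=E\Big[\int\prod_if_0\big((Y-X\vartheta)_i\big)\,d\vartheta\Big]^j .$$

*Then $\mathcal I_l(X)\ge e^{-o(n)}E\,\mathcal I_l(OX)$ for $l=1,2$, uniformly in $p$ and $X$.*

Here $\mathcal I_1=E\exp(n\int\log f_0\,d\hat F_n)$ is an exponential moment of the residual empirical distribution, and $\mathcal I_2$ is a moment of the misspecified integrated likelihood.

**6. Proof of Theorem 2.** Steps 1–3 prove part (i), and Step 4 proves part (ii). Let $d^*C=(\det C)^{-(r+1)/2}dC$ on the positive definite $r\times r$ matrices. For the matrix gamma and beta integrals we refer to Muirhead (1982).

*Step 1. The average over designs.* For $p,k\ge r$ we show that

$$E_X\Theta=\int\Psi(C)^n\,d^*C\Big/\int\Psi_0(C)^n\,d^*C. \tag{6.1}$$

In this step, constants depend only on $n$, $p$ and $r$. We may take $A$ uniformly distributed. Up to a constant, $\det(\mathbf{AMA}^T)^{-1/2}$ is the integral of $\exp(-\frac12\sum x_i^TM_ix_i)$ over $y\in\mathbb R^{k\times r}$, where $x=A^Ty$ has rows $x_i^T$.

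After averaging over $A$, the resulting measure on $x\in\mathbb R^{n\times r}$ is invariant under left rotations. It is therefore determined by its image under $x\mapsto S=x^Tx=y^Ty$, which is proportional to $(\det S)^{k/2}d^*S$. For Lebesgue measure on $\mathbb R^{n\times r}$ the image is proportional to $(\det S)^{n/2}d^*S$. So our measure is proportional to $\det(x^Tx)^{-p/2}dx$. Now insert

$$\det(x^Tx)^{-p/2}=\text{const}\int e^{-\operatorname{tr}(Cx^Tx)/2}(\det C)^{p/2}\,d^*C$$

and integrate over $x$. This gives a constant times $\int\prod_i\det(C+M_i)^{-1/2}(\det C)^{p/2}d^*C$. The case $M_i=I$ identifies the constant. Averaging over the $M_i$ proves (6.1).

*Step 2. The maximum of $\Psi$ is attained at a multiple of $I$.* Given $C,C'\succ0$, choose a basis $v_1,\dots,v_r$, not necessarily orthogonal, with $C=\sum c_lv_lv_l^T$ and $C'=\sum c_l'v_lv_l^T$. Let $C^\vee$ and $C^\wedge$ have the coefficients $\max(c_l,c_l')$ and $\min(c_l,c'_l)$. As in (4.4), the function

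$$(c,w)\mapsto\det\Big(\sum c_lv_lv_l^T+\sum w_au_au_a^T\Big)^{-1/2}$$

is MTP$_2$. We integrate out $w$ by (P1) and use $\det C^\vee\det C^\wedge=\det C\det C'$. The result is

$$\Psi(C^\vee)\Psi(C^\wedge)\ge\Psi(C)\Psi(C'). \tag{6.2}$$

By (4.7), the maximizers of $\Psi$ form a nonempty compact set. Let $C$ be a maximizer with the largest determinant. Let $C'$ be its conjugate under a permutation of $w_1,\dots,w_m$, which is again a maximizer. By (6.2), so is $C^\vee$. Thus $\det C^\vee\le\det C=\det C'$, and this forces $C=C'$. As in Step 3 of Section 4, $C$ is a multiple of $I$.

*Step 3. Estimation of the integrals.* We have $\max\Psi_0=e^{-rb(\kappa)/2}$. By (4.6), (6.1) and Step 2,

$$E_X\exp\{r[n\Lambda_\alpha(\kappa)-h_\alpha(R)]\}=\frac{\int(\Psi/\max\Psi)^n\,d^*C}{\int(\Psi_0/\max\Psi_0)^n\,d^*C}. \tag{6.3}$$

Since $\max\Psi\ge\zeta(I)$, we have $\Psi/\max\Psi\le\min(1,K_1\Psi_0)$ with $K_1=K_0/\zeta(I)$.

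Suppose that $\kappa_0\le\kappa\le1-\kappa_0$, and fix $n_0\ge r/\kappa_0$. For $n\ge n_0$, the numerator is at most $K_1^{n_0}\int\Psi_0^{n_0}d^*C$. This is a convergent matrix beta integral, bounded uniformly in $\kappa$. Integration over a ball of radius $n^{-1/2}$ around the maximizer of $\Psi_0$ shows that the denominator is at least a constant times $n^{-r(r+1)/4}$. Markov's inequality gives the bound $O_P(\log n)$.

Now let $r=1$, with $p$ arbitrary, and put $x=\log C$. Then $\Psi_0^n\le e^{-|x|/2}$, so the numerator is at most

$$\int\min(1,K_1^ne^{-|x|/2})\,dx=4n\log K_1+4 .$$

The second derivative of $\log\Psi_0$ in $x$ is at least $-1/8$. So the denominator is at least $\int e^{-nx^2/16}dx\ge n^{-1/2}$. This proves (2.4) and completes part (i).

*Step 4. Proof of* (ii). Let $t$ attain the minimum in (2.2) for $\kappa_*$. Stationarity and $\nabla\log\zeta=-\bar G/2$ give $\tau=\kappa_*$. Since $V$ is not constant, we may use (4.3) in each block in the derivation of (4.9).

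Let $\xi$ be a diagonal matrix of independent random signs, and put $\Delta=H-\kappa_*I$. Note that $(\kappa_*I-Q)^{-1}=\Delta/\{\kappa_*(1-\kappa_*)\}$. Diagonalizing $N$, we obtain for all small $s\geq0$

$$E_\nu\log|\det(\mathbf T-\mathbf Q)|\le r\{p\log\kappa_*+k\log(1-\kappa_*)\}+\sum_{l=1}^rE\log\det(I+s\lambda_l\Delta\xi). \tag{6.4}$$

Here $\lambda_1\ge\dots\ge\lambda_r\ge0$ are the eigenvalues of $tN/\{\kappa_*(1-\kappa_*)\}$, and $\lambda_1>0$. Each term of the sum is nonpositive, because the determinant is affine in each sign and so has mean 1.

We have $\|\Delta\|\le1$ and $E\operatorname{tr}(\Delta\xi)^2=\sum\Delta_{ii}^2$. Furthermore,

$$E\operatorname{tr}(\Delta\xi)^4=n\delta_n+2\sum_{i\ne j}\Delta_{ii}\Delta_{ij}^2\Delta_{jj}\ge n\delta_n-2\sum_i\Delta_{ii}^2 .$$

Odd powers have mean trace zero, and all traces are bounded by $n$ in absolute value. For $0\le\eta\le\frac12$, the logarithmic series therefore gives

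$$-E\log\det(I+\eta\Delta\xi)=\sum_{j\ge1}\frac{\eta^{2j}}{2j}E\operatorname{tr}(\Delta\xi)^{2j}\ge\frac n4\eta^4(\delta_n-\eta^2).$$

As $\delta_n\le1$, we can choose $s$ with $(s\lambda_1)^2=c_0\delta_n$, where $c_0\le\frac14$ is a small constant. The sum in (6.4) is then at most $-nc_0^2\delta_n^3/8$. Inserting this in (4.8) proves (ii). □

**7. Proofs of Theorems 3–5.** We begin with the two general inequalities.

PROOF OF THEOREM 4. Let $\mathbf C=I_n\otimes C$. By continuity, we may assume that $(W_1,\dots,W_n)$ has covariance $\mathbf P^{-1}$ and that $\mathbf P-\mathbf C$ is nonsingular. For $0\preceq\mathbf S\preceq\mathbf C^{-1}$ put

$$L(\mathbf S)=\log\det\{I+(\mathbf P-\mathbf C)\mathbf S\}.$$

Choose $\eta\in(0,1)$ with $\mathbf P\succeq\eta\mathbf C$. Then $I+\mathbf S^{1/2}(\mathbf P-\mathbf C)\mathbf S^{1/2}\succeq\eta I$, so $L$ is finite. It differs by a constant from $\log|\det\{\mathbf S+(\mathbf P-\mathbf C)^{-1}\}|$, and is order concave by (4.1).

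Let $\mathbf M$ be block diagonal with independent copies of $M$, and put $\mathbf G=(\mathbf C+\mathbf M)^{-1}$. Then

$$E\prod g(W_i)=(\det\mathbf P)^{1/2}E\det(\mathbf P+\mathbf M)^{-1/2}=(\det\mathbf P)^{1/2}\zeta(C)^nE_\nu e^{-L(\mathbf G)/2}.$$

By Jensen's inequality and Lemma 1, applied block by block, the last expectation is at least

$$e^{-L(I_n\otimes\bar G)/2}=(\det\bar G)^{-n/2}\det(\mathbf P+I_n\otimes B)^{-1/2}.$$

This is (5.2). If $\mathbf P=\mathbf C$, then $L=0$ and equality holds. □

PROOF OF THEOREM 5. *Step 1. Reduction.* Let $g_a(x)=Ee^{-w_ax^2/2}$ with independent $w_a$. Given $\eta\in(0,\frac12)$, choose $\bar w$ with $P(w_a\le\bar w)\ge1-\eta$ for all $a$. Let $\tilde g_a$ be the kernel obtained by conditioning on $w_a\le\bar w$, and put $g^*_a=(1-\eta)\tilde g_a+\eta$. Pointwise,

$$(1-\eta)\tilde g_a\le g_a\le\tilde g_a\le g_a^* .$$

Let $\gamma=\min_aEg_a(\sqrt KZ)>0$. For $0\le s^2\le K$ we have $Eg_a^*(sZ)\le(1+\eta/\gamma)E\tilde g_a(sZ)$. When the law of $W$ is weighted by mixture kernels of the other entries, each entry is a mixture of such variables $sZ$. So we can replace the $nm$ factors one at a time. Passing from $g_a$ to $g_a^*$ changes the logarithms of both expectations in the theorem by $O(n\eta)$.

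We may therefore assume that $w_a\le\bar w$ and $P(w_a=0)>0$. Put $g(x)=\prod_ag_a(x_a)$. This has the form (5.1) with $M=\operatorname{diag}(w)$.

*Step 2. The rotation average.* For $x\in\mathbb R^{n\times m}$ with $x^Tx=nS$, define

$$\psi_n(S)=\frac1n\log E\prod_ig((Ox)_i),$$

which depends only on $S$. We have $|(\log g_a)'(y)|\le\bar w|y|$. Taking $x=\sqrt n\,x_0S^{1/2}$ with $x_0^Tx_0=I$ shows that the $\psi_n$ are uniformly equicontinuous on bounded sets.

Fix $S\succ0$. Since $\zeta(C)\ge P(M=0)(\det C)^{-1/2}$, the function $\log\zeta(C)+\frac12\operatorname{tr}(CS)$ has a minimizer $C\succ0$. There $\bar G=S$. Let $(c,B)$ be the corresponding pair in (5.1). From $\bar G\succeq(C+\bar wI)^{-1}$ we get $0\preceq B\preceq\bar wI$.

Let $\Xi$ have $n$ independent $N(0,S)$ rows, and put $S_n=\Xi^T\Xi/n$. As $S^{-1}-B=C$,

$$c^n=E\prod_ig(\Xi_i)e^{\Xi_i^TB\Xi_i/2}=E\exp\big\{n\psi_n(S_n)+\tfrac n2\operatorname{tr}(BS_n)\big\}.$$

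The second equality uses the rotation invariance of $\Xi$. Since $S_n\to S$ in probability, equicontinuity gives

$$\limsup_n\psi_n(S)\le\log c-\tfrac12\operatorname{tr}(BS). \tag{7.1}$$

*Step 3. Conclusion.* Fix $K'<\infty$ and $\eta>0$. Apply (7.1) on a fine finite net of positive definite matrices in $\{S\succeq0:\operatorname{tr}S\le K'\}$. By equicontinuity and the bound on $B$, there are pairs $(c_j,B_j)$, $1\le j\le j_0$, such that for large $n$

$$e^{n\psi_n(S)}\le e^{n\eta}\sum_{j\le j_0}c_j^ne^{-n\operatorname{tr}(B_jS)/2}\qquad\text{whenever }\operatorname{tr}S\le K'.$$

Insert $S=W^TW/n$, take expectations and apply Theorem 4 to each term:

$$E\prod_ig((OW)_i)\le j_0e^{n\eta}E\prod_ig(W_i)+P(\operatorname{tr}W^TW>nK').$$

The last probability is at most $2^{nm/2}e^{-nK'/(4K)}$. By Jensen's inequality, $E\prod g(W_i)\ge e^{-\bar wKnm/2}$. So the probability is negligible if $K'$ is large. Since $\eta$ is arbitrary, the theorem follows. □

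PROOF OF THEOREM 3. We may take $\sigma=1$. Let $\Xi_0,\dots,\Xi_\alpha$ be independent $N(0,I_n)$. Let $W$ be the $n\times\alpha$ matrix with columns $Q\Xi_0+H\Xi_a$. Given $\Xi_0$, the mean of $\prod_i(f/\varphi)(W_{ia})$ is the likelihood ratio of $R$ at $A\Xi_0$. Hence

$$e^{rD_\alpha(R)}=E\prod_{i,a}(f/\varphi)(W_{ia}). \tag{7.2}$$

The covariance of $W$ is $Q\otimes\mathbf 1\mathbf 1^T+H\otimes I_\alpha$. In the same way, $\exp\{nrD_\alpha(\varepsilon_{(\kappa)})\}$ equals the right side of (7.2) with $W$ replaced by a matrix $W^0$ with independent $N(0,\Sigma_0)$ rows, where

$$\Sigma_0=(1-\kappa)\mathbf 1\mathbf 1^T+\kappa I_\alpha .$$

Suppose first that $V\le v<\alpha/r$, and put $\beta=1-1/v<1/\alpha$. Then $(f/\varphi)(x)$ is a constant times $e^{\beta x^2/2}g_1(x)$, where $g_1$ is a mixture kernel. The covariances of $W$ and $W^0$ have norm at most $\alpha$. Weighting their laws by $\exp(\beta\sum x_{ia}^2/2)$ therefore gives finite multiples of centered Gaussian laws.

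Apply Theorem 4 to these laws, with $g(x)=\prod_ag_1(x_a)$ and $C=\Sigma_0^{-1}-\beta I$. For $W^0$ equality holds. With $B'=B-\beta I$, we obtain

$$\frac{e^{rD_\alpha(R)}}{e^{nrD_\alpha(\varepsilon_{(\kappa)})}}\ge\left[\frac{\det(I+\Sigma_0B')}{\det(I+\mathbf 1\mathbf 1^TB')^{1-\kappa}\det(I+B')^\kappa}\right]^{n/2}.$$

The matrix $B'$ is permutation invariant, so it commutes with $\mathbf 1\mathbf 1^T$. Since $B'\succ-I/\alpha$, the two matrices in the denominator are positive definite. By concavity of $\log\det$, the ratio is at least 1. This proves (2.5) in the bounded case.

If $V<\alpha/r$ almost surely, restrict the mixing measure to $\{V\le v\}$ and let $v\uparrow\alpha/r$. The expectations for $W$ and $W^0$ are homogeneous of the same degree in $f$, and monotone convergence gives (2.5). If $P(V\ge\alpha/r)>0$, then with positive probability all mixing variances are at least $\alpha/r$. The integral defining $D_\alpha(R)$ then diverges. This completes (i).

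For (ii), apply Theorem 5 to the weighted law of $W$. Its total mass does not depend on the design, and its covariance has norm at most $\alpha/(1-\alpha\beta)$. Replacing $W$ by $OW$ amounts to replacing $X$ by $OX$, whose column space is uniformly distributed. So the mean of $e^{rD_\alpha(R)}$ over Gaussian designs is at most $e^{o(n)}$ times its infimum over all designs. Markov's inequality gives (ii). □

PROOF OF COROLLARY 2. Condition on all mixing variances of $f$ and $f_0$. Then $\mathcal I_1$ and $\mathcal I_2$ become constant multiples of inverse square roots of determinants. For $\mathcal I_1$ the matrix is $\operatorname{diag}(V^0)+Q\operatorname{diag}(V)Q$, where $V^0$ belongs to $f_0$. For $\mathcal I_2$ it is the matrix in (4.5) with $\alpha=j+1$. Both expressions decrease in each variance.

Consequently, conditioning the mixing laws on $(0,v]$ changes $n^{-1}\log\mathcal I_l$ by an amount that tends to 0 as $v\to\infty$, uniformly in the design. After this truncation, $f$ and $f_0$ are constant multiples of $e^{-x^2/(2v)}$ times mixture kernels. Now $\mathcal I_1$ is an integral over the linear space of matrices $(x,Qx)$, and $\mathcal I_2$ is an integral over the space of matrices $(x,x-X\vartheta_1,\dots,x-X\vartheta_j)$. These spaces rotate with $X$. Apply Theorem 5 to the isotropic Gaussian laws of variance $v$ on them, and let $v\to\infty$. □
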